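# A LEGENDRE CONDITION AND LOCAL CONVERGENCE OF THE SQP METHOD FOR A REGULARIZED FRACTURE CONTROL PROBLEM WITHOUT TIKHONOV TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem without control cost for one uniquely solvable time step of a regularized phase-field fracture model. The body is a polygon of isotropic material, the target is bounded, and the control is a normal boundary force with constant bounds. The second derivative of the objective has a leading part of order $-1$, whose coefficient $\beta$ is a weighted trace of the adjoint phase field. At a local minimizer, $\beta\ge0$ almost everywhere on the zero set of the switching function. Where $\beta<0$, the control is bang-bang, with locally finitely many switches inside the control segments. Suppose that $\beta\ne0$ at all zeros of the switching function, and $\beta>0$ at those that are end points of control segments. Then quadratic growth in the $L^2$-norm of the displacement implies quadratic growth in the $H^{-1/2}$-norm of the control, up to a logarithm. Under these conditions the SQP method, with subproblems solved globally in a trust region, converges locally R-quadratically, also in the presence of singular arcs. Both signs occur, and the convergence estimate can fail if $\beta=0$.

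**Mathematics Subject Classification.** 49K20, 49K30, 49M15, 90C55.

*Keywords and phrases:* Optimal control, phase-field fracture, SQP method, Legendre condition, bang-bang and singular controls.

## 1. Introduction

This work concerns the sequential quadratic programming (SQP) method for a fracture control problem whose objective has no control cost. A boundary force $q$ acts on a planar elastic body, and the state $\mathbf u=(u,\varphi)$ is made up of the displacement and a phase field. The problem is

$$
\min_{q\in Q_{\rm ad}}\ \tfrac12\|u-u_d\|^2_{L^2(\Omega)}\qquad\text{subject to}\qquad A(\mathbf u)=Bq. \tag{NLP}
$$

The constraint is the Euler–Lagrange equation of one time step of an Ambrosio–Tortorelli model with viscosity and an irreversibility penalty. It is specified in Section 2, and all of its parameters are fixed.

Hehl and Neitzel [15] proved local quadratic convergence of the SQP method when a Tikhonov term $\frac\alpha2\|q\|_{L^2}^2$, $\alpha>0$, is added. Their second-order condition asks for coercivity in $L^2$, which only this term can provide. We ask whether the fracture model itself supplies a substitute.

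The starting point is the estimate [15, (3.14)], which bounds $A''$ by the energy norms of the linearized states. One term of $A''$ really has this size. If $f$ is the reduced objective, $g$ the degradation function and $(\bar z^u,\bar z^\varphi)$ the adjoint state, then

$$
f''(\bar q)[d,d]=\int_\Omega\beta\, g(\bar\varphi)\,\mathbb Ce(d^u):e(d^u)\,dx+\text{lower order terms},\qquad \beta=-\frac{g'(\bar\varphi)\,\bar z^\varphi}{g(\bar\varphi)} .
$$

A rapidly oscillating force hardly moves the body, but it damages a boundary layer. The sign of $\beta$ on the boundary says whether this damage raises or lowers the cost. Let $\mathcal Z$ be the zero set of the switching function $\bar z^u\cdot n$. In the setting of Section 2 we prove the following.

1. Every local minimizer satisfies $\beta\ge0$ a.e. on $\mathcal Z$. Where $\beta<0$ it is bang-bang, and its switching points do not accumulate inside the control segments (Theorem 4.1).
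2. Assume that $\beta\neq0$ on $\mathcal Z$, with $\beta>0$ at end points of control segments that belong to $\mathcal Z$. Then quadratic growth in $\|u-\bar u\|_{L^2}$ improves to quadratic growth in the $H^{-1/2}$-norm of the control, up to a logarithm which cannot be removed in general (Corollary 5.4, Remark 5.5).
3. Under the same two hypotheses, the errors of the SQP method with globally solved trust region subproblems satisfy $E_{k+1}\le CE_k^2|\log E_k|$ near the solution. The convergence is R-quadratic (Theorem 6.2).
4. Growth in the displacement alone does not give this estimate. For an attainable target, one step can turn an error $\delta$ into an error of order at least $\delta^{1/4}$ (Example 7.3).

We now review related work. The control problem goes back to Neitzel, Wick and Wollner [21], and no-gap second-order conditions for $\alpha>0$ are due to Hehl and Neitzel [14]. The convergence results of Tröltzsch [22], Hoppe and Neitzel [17], Casas and Mateos [7], and Feng and Zhang [12] all rest on coercivity in $L^2$ of the control. Problems without Tikhonov term have mainly been studied for semilinear equations. There the second derivative is bounded by the $L^2$-norm of the linearized state, or extends continuously to measures; see [6, 8, 9, 11]. Neither property holds for (NLP) where $\beta\ne0$. At a switching point with $\beta<0$, the first- and second-order terms both diverge logarithmically, and only their sum is finite. We are not aware of an earlier convergence result for the SQP method in such a situation.

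Several ideas come from elsewhere. The sign condition is an analogue of the generalized Legendre condition for singular arcs; see Goh [13] and, for evolution equations, [3]. Mazari, Nadin and Privat [20] obtained bang-bang properties in bilinear control from the high-frequency behavior of the second derivative. Our bound on the number of switches adapts the translation argument of Cinti, Serra and Valdinoci [10] for nonlocal minimal surfaces. The local optimality system for $\beta<0$ resembles the unstable free boundary problem of [2]. Deriving convergence from growth rather than from strong regularity follows Bonnans [4].

Section 2 fixes the setting. Section 3 collects estimates for the state equation and identifies the leading part of $f''$. The structure of minimizers is treated in Section 4, growth in Section 5, and the SQP method in Section 6. Section 7 contains examples. Two proofs based on the half-plane solution are given in the appendix.

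## 2. Problem setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon with outer normal $n$, and let $\Gamma_D$ be a nonempty union of closed edges. The control acts on a set $\Gamma_c$, which is a union of finitely many closed *segments* with disjoint relative interiors. Each segment lies in an edge not belonging to $\Gamma_D$. For constants $q_a<q_b$ we put

$$Q_{\rm ad}=\{q\in L^\infty(\Gamma_c): q_a\le q\le q_b\},\qquad \langle Bq,\mathbf v\rangle=\int_{\Gamma_c}q\,v^u\cdot n,\qquad \mathbf v=(v^u,v^\varphi).$$

The data are $u_d\in L^\infty(\Omega;\mathbb R^2)$, a previous phase field $0\le\varphi^-\le1$, a constant isotropic positive definite elasticity tensor $\mathbb C$, and parameters $\varepsilon>0$, $\kappa\in(0,1)$, $\eta,\gamma\ge0$. With $g(\varphi)=(1-\kappa)\varphi^2+\kappa$ and the symmetric gradient $e(u)$, the energy is

$$
\mathcal E(\mathbf u)=\int_\Omega\tfrac12g(\varphi)\mathbb Ce(u):e(u)+\tfrac\varepsilon2|\nabla\varphi|^2+\tfrac1{2\varepsilon}(1-\varphi)^2+\tfrac\eta2(\varphi-\varphi^-)^2+\tfrac\gamma4[(\varphi-\varphi^-)^+]^4 .
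$$

We write $A=\mathcal E'$, which is the operator $A+R$ of [15]. The state equation is

$$A(\mathbf u)=Bq. \tag{EL}$$

Let $W_r=W_D^{1,r}(\Omega;\mathbb R^2)\times W^{1,r}(\Omega)$ and $W_r^\times=(W_{r'})^*$, where the subscript $D$ indicates zero trace on $\Gamma_D$. We use the following result of Herzog, Meyer and Wachsmuth [16], which extends Gröger's theorem to elasticity. There is $p_0>2$ such that, for $r\in[2,p_0]$ and measurable $b$ with $\kappa\le b\le1$, the operator

$$\operatorname{diag}\big(-\operatorname{div}b\,\mathbb Ce(\cdot),\,-\varepsilon\Delta+1\big):W_r\to W_r^\times \tag{2.1}$$

is an isomorphism, with bounds independent of $b$. We fix $2<t<p<p_0$ and $s>2$ by

$$\frac1p=\frac38+\frac1{4p_0},\qquad\frac1t=\frac14+\frac1{2p},\qquad\frac1s=\frac12-\frac1p .$$

Then $W^{1,t'}\hookrightarrow L^{2s}$, and

$$\frac1s+\frac12+\frac1p=1,\qquad\frac1{2s}+\frac1{t'}+\frac1p=1. \tag{2.2}$$

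We abbreviate $V=W_2$, $W=W_p$ and $W^\times=W_p^\times$. The spaces $X\subset V\subset Y$ are defined by the norms

$$\|\mathbf v\|_X=\|\mathbf v\|_V+\|v^\varphi\|_\infty,\qquad\|\mathbf v\|_Y=\|v^u\|_{1,2}+\|v^\varphi\|_{L^s}.$$

The $L^2(\Omega)$-norm is denoted by $\|\cdot\|$. For controls we use the $L^1(\Gamma_c)$-norm $\|d\|_1$ and

$$\|d\|_*=\|Bd\|_{V^*},\qquad\|d\|_w=\|Bd\|_{W_{t'}^\times}.$$

The first of these is the $H^{-1/2}$-norm associated with the boundary conditions. The second is weaker: $\|d\|_w\le C\min(\|d\|_*,\|d\|_1)$. On bounded subsets of $L^\infty(\Gamma_c)$, convergence in $\|\cdot\|_*$ is equivalent to weak-$*$ convergence. In particular, $Q_{\rm ad}$ is compact in this norm.

Finally, let $\ell(\delta)=\log(3+1/\delta)$. The inequality of Brezis and Wainger [5] gives

$$\|v\|_\infty\le C_M\|v\|_{1,2}\,\ell(\|v\|_{1,2})^{1/2}\qquad\text{if }\|v\|_{1,p}\le M. \tag{2.3}$$

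The following assumption is in force throughout.

**Assumption 2.1.** For each $q\in Q_{\rm ad}$, (EL) has exactly one solution $G(q)=(u,\varphi)\in W$. It satisfies $0\le\varphi\le1$, and $A'(G(q))$ is coercive on $V$.

For given control bounds, this holds when $\eta$ is large; cf. [14, 19]. Indeed, solutions exist by minimization and satisfy $0\le\varphi\le1$ by the maximum principle. Hence (2.1) bounds $\|u\|_{1,p}$ independently of $\eta$. On the convex set of pairs with these bounds, (3.1) below, (2.2) and Ehrling's lemma show that $A'$ is coercive for large $\eta$. Uniqueness follows.

## 3. Preliminary results for (EL) and (NLP)

### 3.1. The Euler–Lagrange equation

The derivatives of $A$ are the symmetric forms

$$
\langle A'(\mathbf u)\mathbf a,\mathbf b\rangle=\int_\Omega g\,\mathbb Ce(a^u):e(b^u)+g'\,\mathbb Ce(u):\big(a^\varphi e(b^u)+b^\varphi e(a^u)\big)+\varepsilon\nabla a^\varphi\cdot\nabla b^\varphi+c_{\mathbf u}a^\varphi b^\varphi, \tag{3.1}
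$$

$$
\langle A''(\mathbf u)[\mathbf a,\mathbf b],\mathbf z\rangle=\sum_{\rm cyc}\int_\Omega\Big(g'z^\varphi\,\mathbb Ce(a^u):e(b^u)+g''a^\varphi b^\varphi\,\mathbb Ce(u):e(z^u)\Big)+6\gamma\int_\Omega(\varphi-\varphi^-)^+a^\varphi b^\varphi z^\varphi. \tag{3.2}
$$

Here $g$ and its derivatives are evaluated at $\varphi$, the sum runs over cyclic permutations of $(\mathbf a,\mathbf b,\mathbf z)$, and

$$c_{\mathbf u}=\tfrac1\varepsilon+\eta+(1-\kappa)\mathbb Ce(u):e(u)+3\gamma[(\varphi-\varphi^-)^+]^2 .$$

By Hölder's inequality, $A$ is of class $C^{2,1}$ on bounded sets, both from $W$ to $W^\times$ and from $X$ to $X^*$. For $\mathbf u$ in a bounded subset of $W$, (2.2) gives

$$|\langle A''(\mathbf u)[\mathbf a,\mathbf b],\mathbf z\rangle|\le C\|\mathbf z\|_W\|\mathbf a\|_Y\|\mathbf b\|_Y. \tag{3.3}$$

**Lemma 3.1.** *Let $\bar q\in Q_{\rm ad}$ and $\bar{\mathbf u}=G(\bar q)$.*

(a) *For $r\in\{t',t,p\}$, the operator $A'(\bar{\mathbf u}):W_r\to W_r^\times$ is an isomorphism, and so is its block $-\varepsilon\Delta+c_{\bar{\mathbf u}}$.*

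(b) *For $\mathbf u$ in a $W$-neighborhood of $\bar{\mathbf u}$, the inverse $S=A'(\mathbf u)^{-1}$ exists. Uniformly in $\mathbf u$ and for $\mathbf h\in W^\times$,*
$$\|S\mathbf h\|_W\le C\|\mathbf h\|_{W^\times},\qquad\|S\mathbf h\|_X\le C\|\mathbf h\|_{Y^*},\qquad\|S\mathbf h\|_Y\le C\|\mathbf h\|_{X^*}.$$

(c) *If in addition $\|\mathbf h\|_{W^\times}\le1$ and $\|\mathbf h\|_{X^*}\le\delta\le1$, then $\|S\mathbf h\|_X\le C\delta\,\ell(\delta)$.*

*Proof.* (a) Let $r\in\{t,p\}$. The operator differs from (2.1), with $b=g(\bar\varphi)$, by a compact one. This is because $W^{1,r}$ embeds compactly into $L^\infty$, and $L^m$ embeds compactly into $(W^{1,r'})^*$ for $1/m=1/p+1/r$. Coercivity gives injectivity, and hence bijectivity. The case $r=t'$ follows by symmetry. The block is treated in the same way.

(b) Invertibility in $W$ and, by (3.3), coercivity on $V$ persist near $\bar{\mathbf u}$. For $\mathbf h\in Y^*$ and $\mathbf v=S\mathbf h$ we thus have $\|\mathbf v\|_V\le C\|\mathbf h\|_{Y^*}$. Moreover,
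$$-\varepsilon\Delta v^\varphi+c_{\mathbf u}v^\varphi=h^\varphi-g'\,\mathbb Ce(u):e(v^u).$$
The right-hand side is bounded in $L^{s'}$ with $s'>1$, and $c_{\mathbf u}\ge1/\varepsilon$. Stampacchia's estimate therefore bounds $\|v^\varphi\|_\infty$. The third inequality is the dual of the second.

(c) Coercivity and (2.3) give
$$\|\mathbf v\|_V^2\le C\delta\|\mathbf v\|_X\le C\delta\|\mathbf v\|_V\,\ell(\|\mathbf v\|_V)^{1/2}.$$
Hence $\|\mathbf v\|_V\le C\delta\,\ell(\delta)^{1/2}$, and we apply (2.3) once more. □

**Lemma 3.2.** *If $\|d\|_\infty\le q_b-q_a$, then*
$$\|Bd\|_{W^\times}\le C\|d\|_*^{3/4},\qquad\|d\|_*^2\le C\|d\|_1^2\,\ell(\|d\|_*).$$

*Proof.* Let $v$ solve the Lamé system with tensor $\mathbb C$, traction $dn$, and $v=0$ on $\Gamma_D$. Then $\|v\|_{1,2}$ is equivalent to $\|d\|_*$, and $\|v\|_{1,p_0}\le C$. Hölder's inequality gives $\|v\|_{1,p}\le C\|d\|_*^{3/4}$, which proves the first claim. The second follows from $\|v\|_{1,2}^2\le C\|d\|_1\|v\|_\infty$ and (2.3). □

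### 3.2. The optimization problem

By these lemmas and the implicit function theorem, $G$ is locally a $C^{2,1}$-function of $Bq\in W^\times$. Thus $f(q)=\frac12\|u-u_d\|^2$, where $(u,\varphi)=G(q)$, is continuous on the compact set $Q_{\rm ad}$, and global minimizers exist.

From now on, fix $\bar q\in Q_{\rm ad}$ with state $\bar{\mathbf u}$, and write $g,g'$ for $g(\bar\varphi),g'(\bar\varphi)$. The adjoint state $\bar{\mathbf z}\in W$ and the linearized state $\mathbf d=(d^u,d^\varphi)$ of a direction $d$ are defined by

$$A'(\bar{\mathbf u})\bar{\mathbf z}=(\bar u-u_d,0),\qquad A'(\bar{\mathbf u})\mathbf d=Bd .$$

The same convention is used for directions called $a$ or $b$. We introduce

$$\Psi=\bar z^u\cdot n,\qquad\beta=-g'\bar z^\varphi/g\in W^{1,p}(\Omega).$$

The *switching function* $\Psi$ is continuous on each segment. We let $\mathcal Z$ be the union of its zero sets on the segments. The derivatives of $f$ at $\bar q$ are

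$$f'd=\int_{\Gamma_c}\Psi d,\qquad f''[a,b]=(a^u,b^u)-\langle A''(\bar{\mathbf u})[\mathbf a,\mathbf b],\bar{\mathbf z}\rangle,$$

and we set $m(d)=f'd+\frac12f''[d,d]$. For $q=\bar q+d\in Q_{\rm ad}$ with $\|d\|_*$ small, Taylor's formula and Lemma 3.2 yield

$$|f(q)-f(\bar q)-m(d)|\le C\|d\|_*^{9/4},\qquad\|u-\bar u-d^u\|\le C\|d\|_*^{3/2}. \tag{3.4}$$

We call $\bar q$ *stationary* if $\bar q=q_a$ a.e. on $\{\Psi>0\}$ and $\bar q=q_b$ a.e. on $\{\Psi<0\}$. Local minimizers are understood in the sense of $L^2(\Gamma_c)$, or equivalently of $L^1(\Gamma_c)$. They are stationary.

### 3.3. Properties of the second derivative

**Lemma 3.3.** *For all $a,b\in L^\infty(\Gamma_c)$,*
$$\Big|f''[a,b]-\int_{\Gamma_c}\beta\,a\,b^u\cdot n\Big|\le C\|a\|_w\|b\|_w. \tag{3.5}$$
*If $a$ vanishes outside $\{\beta\ge\beta_0\}$ for some $\beta_0>0$, and $b$ vanishes outside $\{\beta\le0\}$, then*
$$f''[a,a]\ge c\|a\|_*^2-C\|a\|_w^2,\qquad|f''[a,b]|\le C\|a\|_w\|b\|_w, \tag{3.6}$$
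*with constants that may depend on $\beta_0$.*

*Proof.* Write $\simeq$ for equality up to $O(\|a\|_w\|b\|_w)$. By Lemma 3.1(a),
$$\|\nabla\mathbf a\|_{L^{t'}}+\|\mathbf a\|_{L^{2s}}\le C\|a\|_w,$$
and likewise for $b$. In view of (2.2), only one term of (3.2) is not controlled by these norms. This gives
$$f''[a,b]\simeq\int_\Omega\beta g\,\mathbb Ce(a^u):e(b^u).$$
For $\psi\in W^{1,p}(\Omega)$, test the equation of $\mathbf a$ with $(\psi b^u,0)$. All terms containing $\nabla\psi$ or $a^\varphi$ are controlled in the same way, so
$$\int_\Omega\psi g\,\mathbb Ce(a^u):e(b^u)\simeq\int_{\Gamma_c}\psi\,a\,b^u\cdot n. \tag{3.7}$$
The choice $\psi=\beta$ proves (3.5).

For the first part of (3.6), use (3.5) and then (3.7) with $\psi=\max(\beta,\beta_0)$. This gives $f''[a,a]\ge c\|e(a^u)\|^2-C\|a\|_w^2$. The equation of $\mathbf a$ shows that $\|a\|_*\le C\|e(a^u)\|+C\|a^\varphi\|_{L^s}$, and the claim follows.

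For the second part, take $\psi=\beta^+$. The left-hand side of (3.7) is symmetric in $a$ and $b$, so
$$f''[a,b]\simeq\int_{\Gamma_c}\beta^+a\,b^u\cdot n\simeq\int_{\Gamma_c}\beta^+b\,a^u\cdot n=0. \qquad\square$$

Away from the end points of the segments, the leading part is a logarithmic potential. Let
$$\mathcal Lb(x)=\int_{\Gamma_c}\log\frac1{|x-y|}\,b(y)\,dy .$$
The next two lemmas are proved in the appendix. In both, $c_F>0$ is a constant that depends only on $\mathbb C$.

**Lemma 3.4.** *Let $K\subset\Gamma_c$ be compact and contain no end point of a segment. For bounded $a,b$ vanishing outside $K$,*
$$\Big|f''[a,b]-\int_K\frac{c_F\beta}{g}\,a\,\mathcal Lb\Big|\le C_K\|a\|_1\|b\|_1 .$$

**Lemma 3.5.** *Let $J_0$ be a closed interval in the relative interior of a segment. On compact subsets of the interior of $J_0$, the functions $\beta/g$ and $\Psi-(c_F\beta/g)\,\mathcal L(1_{J_0}\bar q)$ are Lipschitz continuous.*

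## 4. A Legendre condition and the structure of optimal controls

A point in the relative interior of a segment is a *switching point* if $\bar q$ is not a.e. constant in any neighborhood of it.

**Theorem 4.1.** *Let $\bar q$ be a local minimizer. Then $\beta\ge0$ a.e. on $\mathcal Z$. In particular, $\bar q\in\{q_a,q_b\}$ a.e. on $\{\beta<0\}$. Every compact subset of $\Gamma_c\cap\{\beta<0\}$ that contains no end point of a segment contains only finitely many switching points.*

*Proof.* Let $x_0$ be an interior point of a segment with $\beta(x_0)<0$. Identify the segment with a real interval. Choose a closed interval $J_0$ around $x_0$, inside the relative interior of the segment, on which
$$\mu:=-c_F\beta/g\ge\mu_0>0 .$$
Suppose that $b$ vanishes outside $J_0$, that $\bar q+b\in Q_{\rm ad}$, and that $\|b\|_1$ is small. Minimality, (3.4), and Lemmas 3.2 and 3.4 give
$$\int\Psi b\ \ge\ \frac12\int\mu\,b\,\mathcal Lb-C_0\|b\|_1^2. \tag{4.1}$$

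*Step 1: the sign condition.* Suppose that $\mathcal Z\cap J_0$ has positive measure. Then it contains sets $E$ of positive measure and arbitrarily small diameter $\delta$ such that $\bar q+b\in Q_{\rm ad}$ for one of the two functions $b=\pm\frac12(q_b-q_a)1_E$. Now (4.1) yields $\mu_0\log(1/\delta)\le2C_0$, which is false for small $\delta$. This proves the first two assertions.

*Step 2: comparison with translates.* Choose an open interval $J\ni x_0$, compactly contained in the interior of $J_0$, such that
$$\mu_0\log(1/|J|)\ge4C_0$$
and $\Psi\neq0$ at both of its end points. This is possible by Step 1. The control is constant near these end points. Hence, for small $h>0$, the function
$$D=1_J\big(\bar q(\cdot+h)-\bar q\big)$$
vanishes in a fixed neighborhood of them. Also, $\|D\|_1\to0$ as $h\to0$.

Both $\bar q+D^+$ and $\bar q-D^+(\cdot-h)$ are admissible. We apply (4.1) to these two perturbations and add the results. Since $\mu$ is Lipschitz and $\mathcal LD^+$ is bounded,
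$$\int\big(\Psi-\Psi(\cdot+h)\big)D^+\ \ge\ \int\mu\,D^+\mathcal LD^+-2C_0\|D^+\|_1^2-Ch\|D^+\|_1. \tag{4.2}$$

On the support of $D$, the potential of $1_{J_0\setminus J}\,\bar q$ is smooth. Moreover, $(1_J\bar q)(\cdot+h)-1_J\bar q$ differs from $D$ only on two intervals of length $h$ at the end points of $J$. Lemma 3.5 therefore gives
$$\Psi-\Psi(\cdot+h)=\mu\,\mathcal LD+O(h)\qquad\text{on }\operatorname{supp}D,$$
with a constant depending on $J$. When this is inserted in (4.2), the terms containing $\mathcal LD^+$ cancel. We are left with
$$4C_0\|D^+\|_1\|D^-\|_1\le\int\mu\,D^+\mathcal LD^-\le2C_0\|D^+\|_1^2+C_Jh\|D^+\|_1 .$$
In addition,
$$\big|\,\|D^+\|_1-\|D^-\|_1\big|=\Big|\int D\Big|\le(q_b-q_a)h .$$
Together these imply $\|D\|_1\le C_Jh$, also when $D^+=0$. So $\bar q$ has bounded variation in $J$. As it takes only two values there, it has finitely many switching points in $J$. A covering argument finishes the proof. □

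## 5. Growth in the energy norm

**Assumption 5.1** (Strict sign condition). The control $\bar q$ is stationary, $\beta\ne0$ on $\mathcal Z$, and $\beta>0$ at every end point of a segment that belongs to $\mathcal Z$.

**Assumption 5.2** (Growth in the displacement). There are $c,\rho>0$ such that $f(q)\ge f(\bar q)+c\|u-\bar u\|^2$ for all $q\in Q_{\rm ad}$ with $\|q-\bar q\|_*\le\rho$.

Let Assumption 5.1 hold. For $\sigma>0$, let $\mathcal Z_\sigma$ be the union of the sets $\{|\Psi|\le\sigma\}$ on the segments, and put

$$P=\mathcal Z_\sigma\cap\{\beta\ge0\},\qquad N=\mathcal Z_\sigma\cap\{\beta\le0\},\qquad I=\Gamma_c\setminus\mathcal Z_\sigma .$$

By compactness, we can fix $\sigma$ so small that $\beta\neq0$ on $\mathcal Z_\sigma$, that $N$ contains no end point, and that $N=\emptyset$ if $\beta>0$ on $\mathcal Z$. The sets $P$ and $N$ are then compact and disjoint. The set $I$ corresponds to the $\sigma$-strongly active set of [15].

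For $d\in Q_{\rm ad}-\bar q$, write $d_P=1_Pd$, and similarly $d_N$ and $d_I$. Define

$$\tau(d)^2=\|d_P\|_*^2+\|d_N\|_1^2+\|d_I\|_1 .$$

We have $\|d_I\|_*^2\le C\|d_I\|_{L^2}^2\le C\|d_I\|_1$. Considering the largest of the three parts of $d$ and using Lemma 3.2, we get

$$\|d\|_*^2\le C\,\tau(d)^2\,\ell(\|d\|_*). \tag{5.1}$$

The logarithm is not needed if $N=\emptyset$.

The following Gårding-type inequality holds even though $f''$ is strongly negative on $N$.

**Theorem 5.3.** *Let Assumption 5.1 hold. If $N\neq\emptyset$, let $\bar q$ be a local minimizer. Then there are $c,C,\rho>0$ such that*
$$f(q)-f(\bar q)+C\|u-\bar u\|^2\ge c\,\tau(q-\bar q)^2\qquad\text{for all }q\in Q_{\rm ad}\text{ with }\|q-\bar q\|_*\le\rho .$$

*Proof.* Otherwise there are $q_j=\bar q+d_j\in Q_{\rm ad}$ with $\|d_j\|_*\to0$, $\tau_j=\tau(d_j)>0$, and
$$f(q_j)-f(\bar q)+j\|u_j-\bar u\|^2<\tau_j^2/j. \tag{5.2}$$
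Since $d_j\to0$ weakly-$*$, we have $\|d_{j,P}\|_*\to0$. On $N\cup I$ the control $\bar q$ is bang-bang by Theorem 4.1 and stationarity, so the $d_j$ have a fixed sign pattern there. Hence $\|d_{j,N}\|_1+\|d_{j,I}\|_1\to0$, and $\tau_j\to0$. By (5.1), the two remainders in (3.4) are $o(\tau_j^2)$ and $o(\tau_j)$, respectively.

*Step 1: a lower bound.* Omitting the index $j$, we expand
$$
\begin{aligned}
m(d)={}&\int\Psi(d_P+d_I)+f''\big[d_I,\,d_P+d_N+\tfrac12d_I\big]+\tfrac12f''[d_P,d_P]+f''[d_P,d_N]\\
&+m(d_N^+)+m(-d_N^-)-f''[d_N^+,d_N^-].
\end{aligned}
$$
The first term is at least $\sigma\|d_I\|_1$. The second is $o(\|d_I\|_1)$ by (3.5), because Lemmas 3.1 and 3.2 show that the linearized state of its second argument tends to zero uniformly. The next two terms are estimated by (3.6).

The controls $\bar q+d_N^+$ and $\bar q-d_N^-$ are admissible. Thus minimality, (3.4) and Lemma 3.2 give
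$$m(d_N^+)+m(-d_N^-)\ge-o(\tau^2).$$
To the last term we apply Lemma 3.4, noting that $\beta$ is negative and bounded away from zero on $N$.

Put $a_j=d_{j,P}/\tau_j$, $b_j=d_{j,N}/\tau_j$ and $\iota_j=\|d_{j,I}\|_1/\tau_j^2$, so that
$$\|a_j\|_*^2+\|b_j\|_1^2+\iota_j=1. \tag{5.3}$$
We have shown
$$\frac{f(q_j)-f(\bar q)}{\tau_j^2}\ge c\big(\|a_j\|_*^2+\iota_j+\Lambda_j\big)-C\big(\|a_j\|_w^2+\|b_j\|_1^2\big)-o(1), \tag{5.4}$$
where
$$\Lambda_j=\iint\log^+\frac1{|x-y|}\;b_j^+(x)\,b_j^-(y)\,dx\,dy .$$
Comparison with (5.2) shows that $\Lambda_j$ is bounded and that $\|u_j-\bar u\|=o(\tau_j)$.

*Step 2: the weak limit is zero.* The linearized states $\mathbf d_j/\tau_j$ are bounded in $W_{t'}$. By (3.4), their first components tend to zero in $L^2$. Any weak limit thus has the form $(0,\psi)$. The second component of the linearized equation gives $(-\varepsilon\Delta+c_{\bar{\mathbf u}})\psi=0$, so $\psi=0$ by Lemma 3.1(a).

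Consequently $Bd_j/\tau_j\rightharpoonup0$ in $W_{t'}^\times$. Now $\|d_{j,I}\|_1/\tau_j\to0$, and $P$ and $N$ can be separated by a smooth cut-off function. Hence $Ba_j\rightharpoonup0$ and $Bb_j\rightharpoonup0$.

The trace space $W^{1-1/t,t}(\partial\Omega)$ embeds compactly into $H^{1/2}(\partial\Omega)$. Since $\|a_j\|_*\le1$, it follows that $\|a_j\|_w\to0$.

*Step 3: no cancellation at switching points.* Along a subsequence, $b_j^+$ and $b_j^-$ converge weakly-$*$ to measures on $N$. By Step 2, the two limits are the same measure $\nu$.

Near a point of $N$ that is not a switching point, $\bar q$ equals one of the bounds, so either all $b_j^+$ or all $b_j^-$ vanish there. By Theorem 4.1, $\nu$ is therefore supported in a finite set. An atom of mass $\nu_0>0$ would give $\liminf\Lambda_j\ge\nu_0^2\log(1/\delta)$ for every $\delta\in(0,1)$, whereas $\Lambda_j$ is bounded. Hence $\nu=0$, that is, $\|b_j\|_1\to0$.

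Now (5.2) and (5.4) give $\|a_j\|_*^2+\iota_j\to0$, which contradicts (5.3). □

**Corollary 5.4.** *Under Assumptions 5.1 and 5.2 there are $c,\rho_1>0$ such that*
$$\min\{f(\bar q+d)-f(\bar q),\ m(d)\}\ge c\,\frac{\|d\|_*^2}{\ell(\|d\|_*)}\qquad\text{for }d\in Q_{\rm ad}-\bar q,\ \ 0<\|d\|_*\le\rho_1. \tag{5.5}$$
*If $\beta>0$ on $\mathcal Z$, the logarithm can be omitted.*

*Proof.* Assumption 5.2 implies that $\bar q$ is a local minimizer. Combine it with Theorem 5.3, (5.1) and (3.4). □

**Remark 5.5.** The logarithm is needed as soon as there is a switching point with $\beta<0$. Place this point at $0$, with $\bar q=q_a$ on the left and $\bar q=q_b$ on the right, say. Let $\bar\delta=q_b-q_a$, and let $\mu$ be as in Section 4. Lemma 3.5 gives
$$\Psi(x)=-\mu(0)\,\bar\delta\,x\log(1/|x|)+O(|x|).$$
For $d=-\bar\delta\,1_{(0,h)}$, the terms $f'd$ and $\frac12f''[d,d]$ equal $\pm\frac12\mu(0)\bar\delta^2h^2\log(1/h)+O(h^2)$, with opposite signs. So $f(\bar q+d)-f(\bar q)=O(h^2)$, while $\|d\|_*^2$ has the order $h^2\log(1/h)$.

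**Remark 5.6.** Assumption 5.2 is mild. Replace the target by $\bar u+\theta(u_d-\bar u)$ and call the new objective $f_\theta$. Then $\Psi$ and $\beta$ are multiplied by $\theta$, and
$$f_\theta(q)-f_\theta(\bar q)=\theta\big(f(q)-f(\bar q)\big)+\tfrac{1-\theta}2\|u-\bar u\|^2 .$$
In particular, Assumption 5.1 is unaffected by any $\theta>0$. There are two consequences.

- If $\bar q$ is a global minimizer of $f$, then Assumption 5.2 holds for $f_\theta$ for every $\theta\in(0,1)$.
- If $\bar q$ is only stationary and $\beta>0$ on $\mathcal Z$, then Theorem 5.3 shows that Assumption 5.2 holds for $f_\theta$ for all small $\theta>0$.

## 6. Local convergence of the SQP method

Given $\mathbf u^k,\mathbf z^k\in W$, define $\mathbf u_k(q)=(u_k(q),\varphi_k(q))$ and $\mathbf z_k(q)$ by

$$
\begin{aligned}
A'(\mathbf u^k)\big(\mathbf u_k(q)-\mathbf u^k\big)&=Bq-A(\mathbf u^k),\\
A'(\mathbf u^k)\,\mathbf z_k(q)&=(u_k(q)-u_d,0)-A''(\mathbf u^k)\big[\mathbf u_k(q)-\mathbf u^k,\mathbf z^k\big].
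\end{aligned}
$$

Up to a constant, the objective of the quadratic subproblem of [15] for $\alpha=0$ is

$$f_k(q)=\tfrac12\|u_k(q)-u_d\|^2-\tfrac12\big\langle A''(\mathbf u^k)\big[\mathbf u_k(q)-\mathbf u^k,\mathbf u_k(q)-\mathbf u^k\big],\mathbf z^k\big\rangle .$$

Its derivative is $f_k'(q)d=\langle Bd,\mathbf z_k(q)\rangle$.

**Algorithm 6.1.**

(0) Choose $\rho>0$, $q^0\in Q_{\rm ad}$ and $\mathbf u^0,\mathbf z^0\in W$. Set $k=0$.

(1) Find a global minimizer $q^{k+1}$ of $f_k$ on $\{q\in Q_{\rm ad}:\|q-q^k\|_*\le\rho\}$.

(2) Set $\mathbf u^{k+1}=\mathbf u_k(q^{k+1})$ and $\mathbf z^{k+1}=\mathbf z_k(q^{k+1})$. Increase $k$ and return to (1).

The subproblem may be nonconvex, and we do not claim that its minimizer is unique. We measure the error by

$$E_k=\|\mathbf u^k-\bar{\mathbf u}\|_X+\|\mathbf z^k-\bar{\mathbf z}\|_X,\qquad\tilde E_k=\|\mathbf u^k-\bar{\mathbf u}\|_W+\|\mathbf z^k-\bar{\mathbf z}\|_W .$$

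**Theorem 6.2.** *Let $\bar q$ satisfy Assumptions 5.1 and 5.2, and let $0<\rho\le\rho_1/2$. There are $\delta,C>0$ with the following property. If $\|q^0-\bar q\|_*\le\rho$ and $\tilde E_0\le\delta$, then Algorithm 6.1 is well defined, and every sequence it generates satisfies*
$$\|q^{k+1}-\bar q\|_*+E_{k+1}\le CE_k^2\,\ell(E_k),\qquad E_k\le\big(E_0^{1/3}\big)^{2^k}\qquad(k\ge0).$$

By Lemma 3.2, the starting condition holds if $\|q^0-\bar q\|_*$ is small and $\mathbf u^0,\mathbf z^0$ are the state and adjoint state of $q^0$.

*Proof.* Assume that $\tilde E_k\le\delta$ and $\|q^k-\bar q\|_*\le\rho$. Below, $\delta$ is decreased finitely many times, independently of $k$. By Lemma 3.1, $S_k=A'(\mathbf u^k)^{-1}$ exists. The function $f_k$ is continuous on a compact feasible set, so the subproblem has a solution.

Let $M_k\mathbf v=(v^u,0)-A''(\mathbf u^k)[\mathbf v,\mathbf z^k]$, and let $\bar M$ be the corresponding operator at $(\bar{\mathbf u},\bar{\mathbf z})$. The $M_k$ are uniformly bounded from $W$ to $W^\times$ and, by (3.3), from $Y$ to $Y^*$. Subtracting the equations of $\bar{\mathbf u}$ and $\bar{\mathbf z}$, we find

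$$\mathbf u_k(q)-\bar{\mathbf u}=S_k\big(B(q-\bar q)+\mathbf r_1\big),\qquad\mathbf z_k(q)-\bar{\mathbf z}=S_k\big(M_k(\mathbf u_k(q)-\bar{\mathbf u})+\mathbf r_2\big), \tag{6.1}$$

where

$$
\begin{aligned}
\mathbf r_1&=A(\bar{\mathbf u})-A(\mathbf u^k)-A'(\mathbf u^k)(\bar{\mathbf u}-\mathbf u^k),\\
\mathbf r_2&=\big(A'(\bar{\mathbf u})-A'(\mathbf u^k)\big)\bar{\mathbf z}-A''(\mathbf u^k)[\bar{\mathbf u}-\mathbf u^k,\mathbf z^k].
\end{aligned}
$$

Since $A$ is $C^{2,1}$ in both pairs of spaces,
$$\|\mathbf r_i\|_{X^*}\le CE_k^2,\qquad\|\mathbf r_i\|_{W^\times}\le C\tilde E_k^2\qquad(i=1,2). \tag{6.2}$$

*Step 1: comparison of the quadratic models.* Take $q=\bar q$ in (6.1). Lemma 3.1(b) gives first $\|\mathbf u_k(\bar q)-\bar{\mathbf u}\|_Y\le CE_k^2$, and then $\|\mathbf z_k(\bar q)-\bar{\mathbf z}\|_Y\le CE_k^2$. Hence
$$|f_k'(\bar q)d-f'd|\le CE_k^2\|d\|_* .$$
Let $\mathbf d_k=S_kBd$. Then $\|\mathbf d_k\|_X+\|\mathbf d\|_X\le C\|d\|_*$. The identity
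$$\mathbf d_k-\mathbf d=S_k\big(A'(\bar{\mathbf u})-A'(\mathbf u^k)\big)\mathbf d$$
shows that $\|\mathbf d_k-\mathbf d\|_Y\le CE_k\|d\|_*$. Since $\|M_k-\bar M\|_{X\to X^*}\le CE_k$, it follows that
$$|f_k''[d,d]-f''[d,d]|=\big|\langle M_k(\mathbf d_k-\mathbf d),\mathbf d_k+\mathbf d\rangle+\langle(M_k-\bar M)\mathbf d,\mathbf d\rangle\big|\le CE_k\|d\|_*^2 .$$

*Step 2: the control error.* Let $d=q^{k+1}-\bar q$. Then $\|d\|_*\le2\rho\le\rho_1$. Moreover $f_k(q^{k+1})\le f_k(\bar q)$, because $\bar q$ is feasible for the subproblem. If $d\neq0$, Step 1 and (5.5) give
$$c\,\frac{\|d\|_*^2}{\ell(\|d\|_*)}\le m(d)\le CE_k^2\|d\|_*+CE_k\|d\|_*^2 .$$
Either $\|d\|_*\le E_k^2$, or $\ell(\|d\|_*)\le2\ell(E_k)$. In the second case, the last term can be absorbed because $E_k\ell(E_k)$ is small. In both cases,
$$\|q^{k+1}-\bar q\|_*\le CE_k^2\,\ell(E_k). \tag{6.3}$$

*Step 3: states and adjoint states.* By (6.2) and Lemma 3.1(c), $\|S_k\mathbf r_i\|_X\le CE_k^2\ell(E_k)$. The other terms in (6.1) are estimated by (6.3) and the bound for $S_k:Y^*\to X$. This gives
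$$E_{k+1}\le CE_k^2\,\ell(E_k).$$
Estimating (6.1) in $W$ instead and using Lemma 3.2, we obtain
$$\tilde E_{k+1}\le C\tilde E_k^2+C\big(E_k^2\ell(E_k)\big)^{3/4}\le C\tilde E_k^{4/3}.$$
For small $\delta$ we therefore have $\tilde E_{k+1}\le\delta$ and $\|q^{k+1}-\bar q\|_*\le\rho$. This closes the induction.

*Step 4: the rate.* Put $\vartheta=E_0^{1/3}$ and $n_k=2^k+k+2\le3\cdot2^k$. Then $E_0=\vartheta^{n_0}$. Suppose that $E_k\le\vartheta^{n_k}$. The function $x\mapsto x^2\ell(x)$ is increasing, and $\ell(\vartheta^{n_k})\le n_k\ell(\vartheta)$. Therefore
$$E_{k+1}\le Cn_k\,\ell(\vartheta)\,\vartheta^{2n_k}\le3C\vartheta\,\ell(\vartheta)\,(2\vartheta)^k\,\vartheta^{n_{k+1}}\le\vartheta^{n_{k+1}}$$
for small $\delta$. □

**Remark 6.3.** The proof uses only that $\|q^{k+1}-\bar q\|_*\le\rho_1$ and $f_k(q^{k+1})\le f_k(\bar q)$. It thus also covers subproblems restricted to a small $L^2$- or $L^\infty$-ball around $\bar q$, as in [15]. We do not know whether the logarithm in the one-step estimate is necessary.

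## 7. Examples

Let $\Omega=(0,1)^2$, $\Gamma_D=\{0\}\times[0,1]$ and $\Gamma_c=\{1\}\times[0,1]$. We take $\mathbb Ce=e$, $\varphi^-=1$ and $q_b=-q_a=\varrho\le1$. The viscosity $\eta$ is fixed such that Assumption 2.1 holds for $\varrho=1$, and we put $c_0=1/\varepsilon+\eta$.

**Example 7.1** (A singular control with $\beta>0$). For small $r>0$, the pair
$$\bar u=(rx_1,0),\qquad\bar\varphi=c_0/c_1,\qquad\text{where }c_1=c_0+(1-\kappa)r^2,$$
is the state of the constant control $\bar q=gr\in(q_a,q_b)$. Choose a polynomial $\zeta(x_1)$ with
$$\zeta'(0)=\zeta'(1)=0,\qquad\int_0^1\zeta=0,\qquad\zeta(1)=-1,\qquad\varepsilon\zeta''(1)=\big(c_1-g'^2r^2/g\big)\zeta(1).$$
Define $\xi$ by $\xi(0)=0$ and $g'r\,\xi'=\varepsilon\zeta''-c_1\zeta$. Then $\xi(1)=0$, and $\Sigma=g\xi'+g'r\zeta$ vanishes at $x_1=1$. By (3.1), $\bar{\mathbf z}=((\xi,0),\zeta)$ is the adjoint state for the target $u_d=\bar u+(\Sigma',0)$. Hence $\Psi=0$ and $\beta=g'/g>0$ on all of $\Gamma_c$.

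Consider the targets $\bar u+\theta(u_d-\bar u)$. For small $\theta>0$, Remark 5.6 shows that Theorem 6.2 applies, although no control bound is active anywhere. For every $\theta<0$ the control $\bar q$ is still stationary, but by Theorem 4.1 it is not a local minimizer.

**Example 7.2** (A bang-bang control with $\beta<0$). Let $v[q]$ be the linear elastic displacement under the traction $qn$. Maximize $\int_{\Gamma_c}q\,v[q]\cdot n$ over all $|q|\le1$ that are odd about $x_2=1/2$. Call a maximizer $q_1$, and put $v_1=v[q_1]$. The function $v_1\cdot n$ is odd. By strict convexity, $\int d\,v_1\cdot n<0$ for every nonzero feasible perturbation $d$. Thus $v_1\cdot n\ne0$ a.e. and $q_1=\operatorname{sign}(v_1\cdot n)$.

Choose $u_d\in L^\infty$ such that $(u_d,0)$ is close to $Bq_1$ in $W^\times$. The linear elastic displacement $z_0$ under the body force $-u_d$ is then close to $-v_1$ in $W^{1,p}$. By density, we can also arrange that $z_0\cdot n\ne0$ at both end points of $\Gamma_c$.

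Let $\bar q$ be a global minimizer. As $\varrho\to0$, we have $\bar{\mathbf u}\to(0,1)$ and $\bar{\mathbf z}\to(z_0,0)$ in $W$. For small $\varrho$, stationarity therefore makes $\bar q/\varrho$ close to $q_1$ in $L^1$, and so $\bar u/\varrho$ is close to $v_1$ in $W^{1,p}$. By the adjoint equation, $\bar z^\varphi/\varrho$ is uniformly close to the solution of the Neumann problem
$$-\varepsilon\Delta\zeta+c_0\zeta=2(1-\kappa)|e(v_1)|^2,$$
which is positive on $\bar\Omega$.

If first $u_d$ and then $\varrho$ are chosen suitably, we thus have $\beta<0$ on $\Gamma_c$. Also, $\Psi$ changes sign and does not vanish at the end points. So $\bar q$ has at least one switching point, and only finitely many. Theorem 6.2 applies to all targets $\bar u+\theta(u_d-\bar u)$ with $0<\theta<1$.

**Example 7.3** (An attainable target). Let $u_d=0$. Then $\bar q=0$, $\bar{\mathbf u}=(0,1)$ and $\bar{\mathbf z}=0$. Assumption 5.2 holds with $c=1/2$, but $\beta=0$. Start Algorithm 6.1 with $q^0=0$, $\mathbf u^0=\bar{\mathbf u}$ and $\mathbf z^0=(0,\delta)$, where $\delta>0$ is a small constant. Both $E_0$ and $\tilde E_0$ are of order $\delta$, and the first subproblem has the objective
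$$f_0(q)=\tfrac12\|v[q]\|^2-(1-\kappa)\,\delta\,\|e(v[q])\|^2 .$$

Take $q=\varrho\chi(x_2)\sin(jx_2)$, where $0\le\chi\le1$ is a nonzero smooth function with compact support in $(0,1)$. Then $\|e(v[q])\|^2$ and $\|q\|_*^2$ have the order $1/j$. Duality and local $H^2$-regularity give $\|v[q]\|\le C\|q\|_{H^{-3/2}}\le Cj^{-3/2}$.

Let $j$ be a large fixed multiple of $\delta^{-1/2}$. For small $\delta$, this $q$ is feasible and $f_0(q)\le-c\delta^{3/2}$. Every global solution $q^1$ of the subproblem therefore satisfies $\delta\|e(u^1)\|^2\ge c\delta^{3/2}$, that is,
$$E_1\ge cE_0^{1/4}.$$
Hence Assumption 5.1 cannot be dropped from Theorem 6.2.

## Appendix A. Auxiliary results

We use Flamant's solution $F$ of the isotropic Lamé system in a half-plane, loaded by a unit normal point force at the origin [18, Sect. 2.2]. It satisfies
$$|F(x)|\le C(1+|\log|x||),\qquad|\nabla F(x)|\le C/|x|,$$
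and $F\cdot n=c_F\log(1/|x|)$ on the boundary line, with $c_F>0$. For bounded $b$ supported in an interval of this line, $v_b=F*b$ solves the Lamé system with traction $bn$, and $v_b\cdot n=c_F\mathcal Lb$ on the line. On bounded sets,
$$\|v_b\|_{L^r}+\|\nabla v_b\|_{L^{t'}}\le C_r\|b\|_1\qquad(r<\infty). \tag{A.1}$$
We write $\odot$ for the symmetrized tensor product.

### A.1. Proof of Lemma 3.4

By splitting $b$, we may assume that it is supported in a short interval $J$. Let $\chi$ be a cut-off function that equals $1$ near $J$ and whose support meets $\bar\Omega$ in a half-disk over the same segment. Put $\tilde v=\chi v_b/g$. Then
$$g\,e(\tilde v)=\chi e(v_b)+g\,v_b\odot\nabla(\chi/g).$$
For a test function $\mathbf y$, (3.1) gives
$$
\begin{aligned}
\langle A'(\bar{\mathbf u})(\tilde v,0)-Bb,\mathbf y\rangle=\int_\Omega\ &g\,\mathbb C\big(v_b\odot\nabla(\chi/g)\big):e(y^u)-\mathbb Ce(v_b):(y^u\odot\nabla\chi)\\
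&+g'y^\varphi\,\mathbb Ce(\bar u):e(\tilde v).
\end{aligned}
$$
By (A.1), (2.2) and $\nabla g\in L^p$ with $p>t$, the right-hand side is bounded by $C\|b\|_1\|\mathbf y\|_{W_{t'}}$. Lemma 3.1(a) and the embedding $W^{1,t}\hookrightarrow L^\infty$ now yield $\|b^u-\tilde v\|_\infty\le C\|b\|_1$.

Where $\chi\ne1$, both $\tilde v$ and $\mathcal Lb$ are $O(\|b\|_1)$. Hence
$$b^u\cdot n=\frac{c_F}g\,\mathcal Lb+O(\|b\|_1)\qquad\text{on }K,$$
and the claim follows from (3.5). □

### A.2. Proof of Lemma 3.5

All statements below are local near the interior of $J_0$, hold up to the flat boundary, and are valid for every $r<\infty$. We use the standard $L^r$-estimates for the Neumann and traction problems [1].

The coefficient $g$ is continuous and the traction is bounded, so $\bar u\in W^{1,r}$. The phase-field equation then gives $\bar\varphi\in W^{2,r}$. In the same way, the adjoint equation gives first $\bar z^u\in W^{1,r}$ and then $\bar z^\varphi\in W^{2,r}$. Thus $g$ and $\beta$ belong to $W^{2,r}$ and are Lipschitz.

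By (3.1), the adjoint stress is
$$\Sigma=g\,\mathbb Ce(\bar z^u)-\beta g\,\mathbb Ce(\bar u).$$
It satisfies $-\operatorname{div}\Sigma=\bar u-u_d\in L^\infty$ and has zero traction. Put $v=v_{1_{J_0}\bar q}$ and
$$U=g\bar u-v,\qquad Z=g\bar z^u-\beta g\bar u .$$
Then
$$
\begin{aligned}
\mathbb Ce(U)&=\big(g\,\mathbb Ce(\bar u)-\mathbb Ce(v)\big)+\mathbb C(\bar u\odot\nabla g),\\
\mathbb Ce(Z)&=\Sigma+\mathbb C\big(\bar z^u\odot\nabla g-\bar u\odot\nabla(\beta g)\big).
\end{aligned}
$$
In each line, the first summand has bounded divergence and zero traction, and the second belongs to $W^{1,r}$. So $U$ and $Z$ solve traction problems for the constant coefficient Lamé operator with data that give $U,Z\in W^{2,r}$. In particular, both are Lipschitz. The assertion follows from
$$\bar z^u=\frac\beta g\,v+\frac{\beta U+Z}g. \qquad\square$$
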